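\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\var}{\operatorname{Var}}

\begin{document}
\title{Simulation of branching linear recursions without contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simulation of the $k$th iterate of
$$R^{(k+1)}\stackrel{\mathcal D}{=}\sum_{r=1}^{N}C_rR^{(k)}_r+Q,$$
started from a constant, when the law of $(Q,N,C_1,C_2,\dots)$ is available only through independent draws. Known error bounds for the iterative bootstrap (population dynamics) can grow exponentially in $k$ if the recursion is not a contraction, and we show that this algorithm can fail for every pool size polynomial in $k$. We replace it by a stratified, weighted pool. If the branching vector is nonnegative and $Q$, $N$ and $\sum_r C_r$ have finite moments of order $p\in(1,2]$, the new algorithm reaches accuracy $\epsilon$, in a Kantorovich-Rubinstein distance that measures relative error, with $O((k/\epsilon)^{p/(p-1)})$ draws and in polynomial time. No contraction is assumed. This number of draws is of optimal worst-case order among all algorithms, once $k$ exceeds a constant multiple of $\log(1/\epsilon)$. For real-valued vectors with four moments, the same algorithm estimates smooth statistics on an explicit scale $\gamma^k$ in polynomial time. If $\gamma>1$, then under nondegeneracy conditions and a negative moment condition, either $\gamma^k$ is the order of $R^{(k)}$ up to polynomial factors, or resolving $R^{(k)}$ on its own scale takes exponentially many draws.
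\end{abstract}

\section{Introduction}

The limiting cost of divide and conquer algorithms \cite{Ros}, the rank of a typical node in a large directed graph \cite{VL,JO}, and the partition function of a directed polymer on a tree \cite{DS} all lead to the distributional recursion
\begin{equation}\label{eq:rec}
R^{(k+1)}\stackrel{\mathcal D}{=}\sum_{r=1}^{N}C_rR^{(k)}_r+Q,\qquad R^{(0)}=x_0 .
\end{equation}
Here $x_0$ is a constant, and the $R_r^{(k)}$ are independent copies of $R^{(k)}$, also independent of the branching vector $(Q,N,C_1,C_2,\dots)$. The law of $R^{(k)}$ is rarely explicit, and sampling it directly requires a tree with $(E[N])^k$ leaves on average.

Chen and Olvera-Cravioto \cite{CO} avoided this exponential cost with an iterative bootstrap, which keeps $m$ values at each level and builds the next level by resampling them. Physicists know the method as population dynamics \cite{MP}; see also \cite{AB}. Write $\rho_s=E[\sum_{r=1}^N|C_r|^s]$. The error bound in \cite{CO} has the form $Km^{-1+1/\alpha}\sum_{i\le k}\rho_1^i$ with $\alpha\in(1,2)$. It is proved when $\rho_1\vee\rho_\beta<1$ for some $\beta\ge\alpha$, and in a centered case with $\rho_1=1$. Olvera-Cravioto \cite{O} extended the analysis to higher order Wasserstein metrics and to nonlinear maps. In both papers the error made at one level is multiplied by a Lipschitz constant at every later level, so the bounds become exponential in $k$ when that constant exceeds one. This is what happens for polymers at low temperature, after normalization, and for the critical equations of \cite{BK}.

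The difficulty lies in the algorithm as well as in its analysis. A pool of $m$ equally weighted values cannot represent events of probability much below $1/m$, and such events can determine the typical value of $R^{(k)}$ many levels later. This is the cutoff effect of Brunet and Derrida \cite{BD}, which was established for branching-selection systems in \cite{BG}. In Proposition~\ref{P.fail} we give a binary recursion with lognormal weights for which the bootstrap fails whenever $m\le\exp(ck^{1/3})$. It is then natural to ask whether \eqref{eq:rec} can be simulated at polynomial cost without contraction, and how many draws of the branching vector are needed. We assume, as the bootstrap does, that draws are the only access to the law of that vector. For discretization methods that use an explicitly known law, see \cite{DN}.

We answer both questions for nonnegative branching vectors. Our algorithm draws $m$ vectors per level and uses each of them in many strata of geometrically decreasing probability. Its output is a weighted empirical measure $\hat\mu_k$. If $Q$, $N$ and $\sum_rC_r$ have finite moments of order $p\in(1,2]$, Theorem~\ref{T.main} gives
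\begin{equation}\label{eq:intro}
\Big\|\int f\,d\hat\mu_k-E[f(R^{(k)})]\Big\|_p\le K\,k^{1/p}\,m^{-1+1/p}
\end{equation}
for every $f$ that is bounded by one and $1$-Lipschitz as a function of $\log x$. There is no condition on the size of any $\rho_s$. The class of test functions is invariant under rescaling, so \eqref{eq:intro} is informative whatever the order of magnitude of $R^{(k)}$, which need not be known. Accuracy $\epsilon$ costs $O((k/\epsilon)^{p/(p-1)})$ draws. Theorem~\ref{T.lower} shows that no algorithm improves this order in the worst case, provided $k$ is at least a constant multiple of $\log(1/\epsilon)$. Optimality refers to the number of draws; our running time is larger by a factor $k$ and logarithms. We also obtain a polynomial time approximation of the endogenous fixed point when the tree is supercritical and $\rho_s\le1$ for some $s\in(0,1)$, critical case included.

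For real-valued vectors with four moments, the same algorithm estimates smooth statistics of $R^{(k)}/\gamma^k$ with error $O(k^6m^{-1/2})$, for an explicit $\gamma\ge1$ (Theorem~\ref{T.real}). If $\gamma>1$, and under nondegeneracy and negative moment conditions, $\gamma^k$ is the order of $R^{(k)}$ up to polynomial factors, with one exception. In the exceptional case the mean sits at an unstable fixed point, and every algorithm needs exponentially many draws (Theorem~\ref{T.dich}).

Biased sampling has been combined with population dynamics in numerical work on far tails \cite{BHT}, and singling out the largest summand is a familiar device in heavy-tailed simulation \cite{AK}. The proof of \eqref{eq:intro} rests on two facts. First, our stratification estimates \emph{every} increasing concave function with bounded relative error (Proposition~\ref{P.rows}). Second, errors with this property are not amplified by a nonnegative linear combination, however many terms it has (Proposition~\ref{P.step}). The second fact takes the place of contraction.

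Section~\ref{sec:wbp} collects what we need about weighted branching processes, and Section~\ref{sec:alg} presents the algorithm. The error bounds are proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} contains the lower bounds and the example on which the bootstrap fails.

\section{The recursion on a weighted branching process}\label{sec:wbp}

Throughout, $N$ takes values in $\{0,1,2,\dots\}$, and the weights are not all zero almost surely. Set
$$\Gamma=\sum_{r=1}^NC_r,\qquad \lambda=E[\Gamma],\qquad \Lambda=\sum_{r=1}^N(1+|C_r|),\qquad D=Q+x_0(\Gamma-1).$$
We call the recursion \emph{nonnegative} if $x_0$, $Q$ and the $C_r$ are nonnegative, and \emph{supercritical} if the expected number of nonzero weights exceeds one. We write $\mu(f)=\int f\,d\mu$ and $\|X\|_p=E[|X|^p]^{1/p}$. The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $k$ or $m$.

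Give each node $v$ of a rooted tree an independent copy of the branching vector, which determines its number of children and the weights on the edges leading to them. Let $A_j$ be the $j$th generation, $\Pi_v$ the product of the weights from the root to $v$, and $W^{(j)}=\sum_{v\in A_j}\Pi_v$. For a law $\mu$, let $T\mu$ be the law of $Q+\sum_rC_rX_r$, where the $X_r$ are i.i.d.\ with law $\mu$ and independent of the branching vector. Then $T^n\mu$ is the law of
\begin{equation}\label{eq:tree}
\sum_{j<n}\sum_{v\in A_j}\Pi_vQ_v+\sum_{v\in A_n}\Pi_vX_v ,
\end{equation}
with the $X_v$ i.i.d.\ with law $\mu$ and independent of the tree. Taking $X_v=x_0$ constructs
\begin{equation}\label{eq:Rn}
R^{(n)}=x_0+\sum_{j<n}\sum_{v\in A_j}\Pi_vD_v .
\end{equation}
The choice $x_0=0$ gives the process of \cite{CO} with its index shifted by one. The choice $Q=0$, $x_0=1$ gives the homogeneous process $W^{(n)}$.

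We will use two classical inequalities for $1<p\le2$. The von Bahr-Esseen inequality \cite{vBE} states that $E|\sum_iX_i|^p\le2\sum_iE|X_i|^p$ for martingale differences $X_i$. The Paley-Zygmund inequality states that
\begin{equation}\label{eq:PZ}
P\big(|X|\ge \tfrac12E|X|\big)\ge\Big(\frac{E|X|}{2\|X\|_p}\Big)^{p/(p-1)} .
\end{equation}
Apply the first one conditionally, to the centered sums in $W^{(j+1)}=\lambda W^{(j)}+\sum_{v\in A_j}\Pi_v(\Gamma_v-\lambda)$ and in \eqref{eq:Rn}. This gives, for $1<s\le2$,
\begin{align}
\|W^{(n)}\|_s&\le|\lambda|^n+2\|\Gamma-\lambda\|_s\sum_{j<n}|\lambda|^{n-1-j}\rho_s^{j/s},\label{eq:Wmom}\\
\Big\|R^{(n)}-x_0-E[D]\sum_{j<n}W^{(j)}\Big\|_s&\le2\|D-E[D]\|_s\sum_{j<n}\rho_s^{j/s}.\label{eq:Rmom}
\end{align}

For a nonnegative recursion with $x_0=0$, the $R^{(k)}$ increase to a limit $R$. When finite, $R$ is the endogenous solution of the fixed-point equation associated with \eqref{eq:rec}. The critical case was studied in \cite{BK}. We need a rate of convergence, which follows from a standard barrier argument.

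\begin{proposition}\label{P.R}
Suppose that the recursion is nonnegative and supercritical, $x_0=0$, $E[Q+\Lambda]<\infty$, and $\rho_s\le1$ for some $s\in(0,1)$. Then $R<\infty$ a.s., and $E[1\wedge(R-R^{(k)})]\le Kk^{-s/2}\log k$ for $k\ge2$.
\end{proposition}

\begin{proof}
The inequality implies finiteness. If $\rho_t<1$ for some $t\in(0,1)$, it follows from $E[(R-R^{(k)})^t]\le E[Q^t]\sum_{j\ge k}\rho_t^j$. Otherwise $s$ minimizes $t\mapsto\rho_t$ on $(0,1)$, so $\rho_s=1$ and the derivative at $s$ vanishes. Let $\{S_j\}$ be the random walk with $E[g(S_1)]=E[\sum_{r:C_r>0}C_r^sg(\log C_r)]$. Its steps are centered and have finite variance. The variance is positive, since otherwise every nonzero weight equals one and supercriticality gives $\rho_s>1$. For such a walk, Lemma~2.2 of \cite{AS14} gives
$$P\Big(\max_{i\le j}S_i\le y,\ y-n-1\le S_j\le y-n\Big)\le K(1+y)(1+n)j^{-3/2},\qquad y,n\ge0 .$$
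Let $G$ be the event that $\Pi_v\le e^y$ for all $v$. Since $\sum_{v\in A_j}\Pi_v^s$ is a nonnegative martingale of mean one, $P(G^c)\le e^{-sy}$. Summing over the nodes of each generation,
$$E[(R-R^{(k)})1(G)]\le E[Q]\sum_{j\ge k}E\Big[e^{(1-s)S_j}1\big(\max_{i\le j}S_i\le y\big)\Big]\le K(1+y)e^{(1-s)y}k^{-1/2}.$$
Now take $y=\frac12\log k$.
\end{proof}

Finally, we recall a theorem of \cite{HS,ABR}; see also \cite[Theorem 1.1]{AS10}. Let $\{V_v\}$ be a supercritical branching random walk with $E[\sum_{v\in A_1}e^{-V_v}]=1$ and $E[\sum_{v\in A_1}V_ve^{-V_v}]=0$. Suppose that $|A_1|^{1+\delta}$ and $\sum_{v\in A_1}(e^{\delta V_v}+e^{-(1+\delta)V_v})$ are integrable for some $\delta>0$. Then, on the event of survival,
\begin{equation}\label{eq:min}
\frac{1}{\log n}\min_{v\in A_n}V_v\to\frac32\qquad\text{in probability.}
\end{equation}

\section{The algorithm}\label{sec:alg}

Sort a pool by decreasing absolute value. Sampling from it amounts to choosing a uniform rank $U\in(0,1]$, and the large values have small ranks. For a given branching vector we stratify the ranks $U_1,\dots,U_N$ of the children according to a weighted minimum. Each stratum produces one new value, which carries the probability of that stratum as its weight.

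The only parameter is an integer $m\ge2$. At level $j$ we put $L=L_j=j\lceil\log_2m\rceil$ and use the strata
$$I_l=(2^{-l-1},2^{-l}]\quad(0\le l<L),\qquad I_L=(0,2^{-L}].$$
Let $w_l$ be the length of $I_l$. All random choices below are made independently.

\begin{enumerate}
\item[1.] \emph{Initialize}: Let $\hat\mu_0=\delta_{x_0}$.
\item[2.] For $j=1,\dots,k$:
\begin{enumerate}
\item[i)] List the atoms of $\hat\mu_{j-1}$ by decreasing absolute value. For $u\in(0,1]$, let $q(u)$ be the first atom at which the cumulative weight reaches $u$.
\item[ii)] For each $i=1,\dots,m$, draw one branching vector and put $a_r=1+|C_r|$, so that $\Lambda=\sum_ra_r$. For each $l=0,\dots,L$, choose $V$ uniformly in $I_l$, an index $J$ with $P(J=r)=a_r/\Lambda$, and standard exponentials $\xi_1,\dots,\xi_N$. Set
$$U_{l,r}=1-(1-V)^{a_r/\Lambda}e^{-\xi_r1(r\ne J)},\qquad Y_{i,l}=Q+\sum_{r=1}^NC_r\,q(U_{l,r}).$$
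If $N=0$, simply set $Y_{i,l}=Q$.
\item[iii)] Output $\hat\mu_j=\frac1m\sum_{i=1}^m\nu_i$, where $\nu_i=\sum_{l=0}^Lw_l\delta_{Y_{i,l}}$.
\end{enumerate}
\end{enumerate}

With a single stratum, $L=0$, this would be the iterative bootstrap of \cite{CO}. Our choice of $L_j$ ensures that every atom of $\hat\mu_{j-1}$ has weight at least $2^{-L_{j-1}}/m\ge2^{-L_j}$. Hence $q$ is constant on the last stratum.

\begin{proposition}\label{P.strat}
Condition on the branching vector in step ii). The mixture over $l$, with weights $w_l$, of the laws of $(U_{l,1},\dots,U_{l,N})$ is the law of $N$ independent uniforms. Moreover, if $g\ge0$ is nonincreasing on $(0,1]$ and constant on $I_L$, and $\bar g=\int_0^1g$, then
$$E\Big[\Big(\sum_{l}w_l\sum_ra_rg(U_{l,r})\Big)^2\Big]\le3\Lambda^2\bar g^2 .$$
\end{proposition}

\begin{proof}
Assume $N\ge1$. Under the mixture $V$ is uniform, so $\tau=-\Lambda^{-1}\log(1-V)$ is exponential with rate $\Lambda$. By lack of memory, the variables $\tau+a_r^{-1}\xi_r1(r\ne J)$ are independent exponentials with rates $a_r$. They equal $-a_r^{-1}\log(1-U_{l,r})$, which proves the first claim.

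Let $G_l=\sum_ra_rg(U_{l,r})$. The first claim gives $\sum_lw_lE[G_l]=\Lambda\bar g$. We have $g(u)\le\bar g/u$, and Bernoulli's inequality gives $U_{l,r}\ge Va_r/\Lambda$. Since $V>w_l$ for $l<L$,
$$a_rg(U_{l,r})\le\Lambda\bar g/w_l .$$
This also holds for $l=L$, because $g\le g(w_L)\le\bar g/w_L$. The $G_l$ are independent, and $w_l\le1$. Separating diagonal from off-diagonal terms in $G_l^2$, we get
$$\var\Big(\sum_lw_lG_l\Big)\le\sum_lw_l^2E[G_l^2]\le\Lambda\bar g\sum_lw_lE[G_l]+\sum_{r\ne r'}a_ra_{r'}\sum_lw_lE[g(U_{l,r})g(U_{l,r'})].$$
By the first claim the last sum over $l$ equals $\bar g^2$. The variance is therefore at most $2\Lambda^2\bar g^2$.
\end{proof}

The algorithm makes exactly $km$ draws of the branching vector. Level $j$ has $O(jm\log m)$ entries, each needing $N$ binary searches. Counting real arithmetic and elementary functions at unit cost, the expected running time is $O\big((1+E[N])k^2m\log m\log(km)\big)$.

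\section{Convergence and error bounds}\label{sec:conv}

Since $R^{(k)}$ may grow or decay at an unknown rate, we measure errors in relative terms.

\begin{definition}
For $x,y>0$ let $\varrho(x,y)=1\wedge|\log(x/y)|$, and let $\varrho(0,x)=\varrho(x,0)=1$, $\varrho(0,0)=0$. For nonnegative random variables $X$ and $Y$, let $d(X,Y)$ be the infimum of $E[\varrho(X,Y)]$ over all couplings of their laws. Let $\mathcal F$ be the class of functions $f:[0,\infty)\to[-1,1]$ with $|f(x)-f(y)|\le|\log(x/y)|$ for $x,y>0$.
\end{definition}

The class $\mathcal F$ contains $1(x>0)$, $e^{-tx}$ and $1\wedge tx$ for all $t>0$. A function that is $1$-Lipschitz for $\varrho$ lies in $\mathcal F$ after subtracting a constant. Kantorovich-Rubinstein duality \cite{Vil} thus gives
\begin{equation}\label{eq:dual}
d(X,Y)\le\sup_{f\in\mathcal F}|E[f(X)]-E[f(Y)]| .
\end{equation}

Let $\mathcal H$ be the cone of nondecreasing concave functions on $[0,\infty)$ that vanish at zero. Every $h\in\mathcal H$ is subadditive and satisfies $(1\wedge a)h(x)\le h(ax)\le(1\vee a)h(x)$ for $a\ge0$. For a nonnegative recursion and $p\in(1,2]$, define
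$$\kappa=\frac{2\|\Lambda\|_p}{E[1\wedge\Gamma]}+\frac{\|1\vee Q\|_p}{E[1\wedge Q]},$$
omitting the second term if $Q=0$ a.s. Then $\kappa<\infty$ exactly when $Q$, $N$ and $\Gamma$ belong to $L^p$.

\begin{proposition}\label{P.rows}
Condition on the first $j-1$ levels, and write $\mu=\hat\mu_{j-1}$ and $\nu=T\mu$. The measures $\nu_1,\dots,\nu_m$ of level $j$ are i.i.d.\ with mean $\nu$. Moreover:
\begin{enumerate}
\item[(i)] If the recursion is nonnegative and $\kappa<\infty$, then $\|\nu_1(h)\|_p\le\kappa\,\nu(h)$ for all $h\in\mathcal H$.
\item[(ii)] If $E[(|Q|+\Lambda)^4]<\infty$, then $\|\nu_1(h)\|_2\le K(h(1)+\mu(h))$ for every even function $h\ge0$ whose square root, restricted to $[0,\infty)$, lies in $\mathcal H$. The constant does not depend on $h$ or $\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The mean is $\nu$ by Proposition~\ref{P.strat}. In (i) we have $h(Y_{1,l})\le h(Q)+\sum_ra_rh(q(U_{l,r}))$. Apply Proposition~\ref{P.strat} with $g=h\circ q$, for which $\bar g=\mu(h)$. Given the branching vector, the $L^2$ norm of $\nu_1(h)$, and hence its $L^p$ norm, is at most $h(Q)+2\Lambda\mu(h)$. Therefore
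$$\|\nu_1(h)\|_p\le\|h(Q)\|_p+2\|\Lambda\|_p\,\mu(h),\qquad\|h(Q)\|_p\le\|1\vee Q\|_p\,h(1).$$
In the other direction, $\nu(h)\ge E[h(Q)]\ge E[1\wedge Q]h(1)$. On $\{\Gamma>0\}$, concavity gives $h(\sum_rC_rX_r)\ge(1\wedge\Gamma)\sum_r(C_r/\Gamma)h(X_r)$, so $\nu(h)\ge E[1\wedge\Gamma]\mu(h)$. These bounds prove (i).

For (ii), the same upper bound for $\sqrt h$ and the Cauchy-Schwarz inequality give
$$h(Y_{1,l})\le(1+|Q|+\Lambda)\Big((1+|Q|)h(1)+\sum_ra_rh(q(U_{l,r}))\Big),$$
and we apply Proposition~\ref{P.strat} again.
\end{proof}

The next proposition is the central estimate. Its constant depends neither on the number nor on the sizes of the coefficients, so we can apply it to all the remaining levels of the tree at once.

\begin{proposition}\label{P.step}
Let $p\in(1,2]$, $\kappa\ge1$ and $m\ge2$. Let $\nu_1,\dots,\nu_m$ be i.i.d.\ random probability measures on $[0,\infty)$ with mean $\nu$, such that $\|\nu_1(h)\|_p\le\kappa\nu(h)$ for all $h\in\mathcal H$, and let $\hat\nu$ be their average. Let $f\in\mathcal F$ have a locally Lipschitz derivative on $(0,\infty)$ with $|x^2f''(x)|\le B$ a.e., where $B\ge1$. For $b,\pi_1,\dots,\pi_n\ge0$, put
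$$\Psi(\sigma)=\int f\Big(b+\sum_{v=1}^n\pi_vx_v\Big)\sigma(dx_1)\cdots\sigma(dx_n).$$
Then, with $K$ depending only on $p$ and $\kappa$,
$$|E[\Psi(\hat\nu)]-\Psi(\nu)|\le KB^{p-1}m^{1-p}\qquad\text{and}\qquad E\big|\Psi(\hat\nu)-E[\Psi(\hat\nu)]\big|^p\le Km^{1-p}.$$
\end{proposition}

\begin{proof}
We replace the measures one at a time, as in Lindeberg's method. Fix $i$. For each $i'\ne i$ let $\sigma_{i'}$ be either $\nu_{i'}$ or $\nu$, the choice being deterministic. Put $\Psi_i(\sigma)=\Psi\big(m^{-1}(\sigma+\sum_{i'\ne i}\sigma_{i'})\big)$. It suffices to show that
\begin{equation}\label{eq:claims}
|E[\Psi_i(\nu_i)]-E[\Psi_i(\nu)]|\le KB^{p-1}m^{-p},\qquad\|\Psi_i(\nu_i)-\Psi_i(\delta_0)\|_p\le K/m .
\end{equation}
Indeed, the first bound gives the first assertion by telescoping. Since $\Psi_i(\delta_0)$ does not involve $\nu_i$, the second shows that each of the $m$ Doob martingale differences of $\Psi(\hat\nu)$ has $L^p$ norm at most $2K/m$. The von Bahr-Esseen inequality then gives the second assertion.

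Give each $v$ an independent uniform label in $\{1,\dots,m\}$, and let $\mathcal I$ be the set of those labelled $i$. If $v$ has label $i'\ne i$, let $Z_v$ be $\pi_v$ times a draw from $\sigma_{i'}$. If $v\in\mathcal I$, let $Z_v=0$. Put $Z=b+\sum_vZ_v$. Let $\mathcal M$ be the $\sigma$-field generated by all the measures. Then
\begin{equation}\label{eq:block}
\Psi_i(\sigma)=E\Big[f\Big(Z+\sum_{v\in\mathcal I}Y_v\Big)\,\Big|\,\mathcal M\Big],
\end{equation}
where $Y_v$ is $\pi_v$ times an independent draw from $\sigma$. The labels and the $Z_v$ are independent of $\nu_i$.

\emph{Step 1: a lower tail bound.} Let $\eta_s(x)=x/(s+x)$ for $s>0$, and $\eta_0(x)=1(x>0)$. The function $h_s(x)=\sum_v\eta_s(\pi_vx)$ lies in $\mathcal H$ and is nonincreasing in $s$. The map $s\mapsto\nu(h_s)$ is continuous on $[0,\infty)$ and tends to zero. For $y=1,\dots,m$ let
$$s_y=\min\{s\ge0:\nu(h_s)\le y\},$$
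so that $\nu(h_{s_y})=y$ unless $s_y=0$. Let $Z^*\le Z$ be the sum of the $Z_v$ with the two largest terms removed. We claim that
\begin{equation}\label{eq:tail}
P(Z^*<s_y)\le e^{3-cy},\qquad y=1,\dots,m .
\end{equation}
We may assume $s=s_y>0$. If $Z^*<s$, then $\sum_v\eta_s(Z_v)\le2+Z^*/s\le3$. Given $\mathcal M$, the terms $\eta_s(Z_v)$ are independent and lie in $[0,1]$, where $e^{-x}\le1-x/2$. Hence
$$P(Z^*<s)\le e^3E\big[e^{-\sum_v\eta_s(Z_v)}\big]\le e^3\prod_{i'\ne i}E\big[e^{-\sigma_{i'}(h_s)/(2m)}\big].$$
By \eqref{eq:PZ}, $P(\sigma_{i'}(h_s)\ge y/2)\ge(2\kappa)^{-p/(p-1)}$. As $y\le m$, each factor is at most $1-cy/m$, and \eqref{eq:tail} follows.

Let $\tau=\min\{y:s_y\le Z^*\vee s_m\}$. It is independent of $\nu_i$, and $P(\tau=y)\le e^{3-c(y-1)}$. The deterministic function
$$h^*=\sum_{y=1}^mP(\tau=y)^{1/2}h_{s_y}$$
therefore lies in $\mathcal H$ and satisfies $\nu(h^*)\le K$.

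\emph{Step 2: an expansion.} For $z>0$ and $x,x'\ge0$, we have $|f(z+x)-f(z)|\le2\wedge(x/z)$. The mixed second difference of $f$ at $z$ is at most $\min\{4,2x/z,2x'/z,Bxx'/z^2\}$ in absolute value. It follows that
\begin{align}
|f(z+x)-f(z)|&\le3\eta_z(x),\label{eq:d1}\\
|f(z+x+x')-f(z+x)-f(z+x')+f(z)|&\le16B\,\eta_z(x)\eta_z(x').\label{eq:d2}
\end{align}
Both bounds also hold for $z=0$, since $|f|\le1$. Define $\mathcal E$ by
\begin{equation}\label{eq:exp}
f\Big(Z+\sum_{v\in\mathcal I}Y_v\Big)=f(Z)+\sum_{v\in\mathcal I}\big(f(Z+Y_v)-f(Z)\big)+\mathcal E .
\end{equation}
Adding the $Y_v$ one at a time shows that $\mathcal E$ is the sum over $v\in\mathcal I$ of the second differences at $Z$ with increments $Y_v$ and $\sum_{u\in\mathcal I,u<v}Y_u$. By \eqref{eq:d1}, \eqref{eq:d2} and subadditivity of $\eta_Z$,
$$|\mathcal E|\le\min\{6\Sigma_1,16B\Sigma_2\},\qquad\Sigma_1=\sum_{v\in\mathcal I}\eta_Z(Y_v),\qquad\Sigma_2=\sum_{u,v\in\mathcal I,\,u<v}\eta_Z(Y_u)\eta_Z(Y_v).$$
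On the event $\{u,v\in\mathcal I\}$, which has probability $m^{-2}$, we have $Z=Z-Z_u-Z_v$. Given $\mathcal M$, the variable $Z-Z_u-Z_v$ is independent of this event. It is always at least $Z^*$, so whenever it is at least $s_m$ it is also at least $s_\tau$. The same reasoning applies to a single index. Summing over indices gives
\begin{equation}\label{eq:decouple}
E[\Sigma_a1(Z\ge s_m)\mid\mathcal M]\le m^{-a}E[\sigma(h_{s_\tau})^a\mid\mathcal M],\qquad a=1,2 .
\end{equation}

\emph{Step 3: proof of \eqref{eq:claims}.} Let $\sigma$ be $\nu_i$ or $\nu$. As $\tau$ is independent of $\nu_i$, we have $E[\sigma(h_{s_\tau})^a\mid\nu_i]\le\sigma(h^*)^a$ for $a=1,2$. Since $\min\{x,Bx^2\}\le B^{p-1}x^p$,
$$E[|\mathcal E|1(Z\ge s_m)]\le16\,E\Big[\min\Big\{\frac{\sigma(h^*)}m,\frac{B\sigma(h^*)^2}{m^2}\Big\}\Big]\le16B^{p-1}m^{-p}\kappa^p\nu(h^*)^p .$$
Given $Z$ and $\mathcal I$, the first two terms on the right of \eqref{eq:exp} have the same expectation for $\sigma=\nu_i$ as for $\sigma=\nu$, because $\nu_i$ has mean $\nu$. The event $\{Z<s_m\}$ contributes at most $2e^{3-cm}\le Km^{-p}$ to the difference of the expectations of \eqref{eq:block}. This proves the first bound in \eqref{eq:claims}.

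For the second, $\Psi_i(\delta_0)=E[f(Z)\mid\mathcal M]$, and $|f(Z+\sum_{v\in\mathcal I}Y_v)-f(Z)|\le3\Sigma_1$. By \eqref{eq:decouple} and Jensen's inequality,
\[
\|\Psi_i(\nu_i)-\Psi_i(\delta_0)\|_p\le2P(Z<s_m)^{1/p}+\frac3m\Big(\sum_{y=1}^mP(\tau=y)(\kappa y)^p\Big)^{1/p}\le\frac Km.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{T.main}
Suppose that the recursion is nonnegative and that $Q$, $N$ and $\sum_rC_r$ belong to $L^p$ for some $p\in(1,2]$. There is a constant $K$, depending only on $p$ and $\kappa$, such that for all $k\ge1$ and $m\ge2$,
$$\sup_{f\in\mathcal F}\big\|\hat\mu_k(f)-E[f(R^{(k)})]\big\|_p\le Kk^{1/p}m^{-1+1/p}.$$
If $\hat R^{(k)}$ is obtained by running the algorithm and drawing once from $\hat\mu_k$, then $d(\hat R^{(k)},R^{(k)})$ obeys the same bound. In particular, both errors can be made at most $\epsilon\in(0,1)$ with $O((k/\epsilon)^{p/(p-1)})$ draws of the branching vector.
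\end{theorem}

\begin{proof}
Put $\delta=(km^{1-p})^{1/p}$. We may assume $\delta\le1$. For $f\in\mathcal F$ let $f_\delta(x)=\int_0^1f(xe^{\delta u})\,du$. Then $f_\delta\in\mathcal F$ and $|f-f_\delta|\le\delta$. The derivative of $t\mapsto f_\delta(e^t)$ is $(f(e^{t+\delta})-f(e^t))/\delta$, which is $(2/\delta)$-Lipschitz. Hence $|x^2f_\delta''(x)|\le B=3/\delta$ a.e.

Define $\Phi_j(\sigma)=(T^{k-j}\sigma)(f_\delta)$ and $M_j=\Phi_j(\hat\mu_j)$. Then
$$M_0=E[f_\delta(R^{(k)})],\qquad M_k=\hat\mu_k(f_\delta),\qquad M_{j-1}=\Phi_j(T\hat\mu_{j-1}).$$
By \eqref{eq:tree}, $\Phi_j$ is an average, over an independent tree of depth $k-j$, of functionals $\Psi$ of the form in Proposition~\ref{P.step}. Both bounds of that proposition pass to the average by Jensen's inequality. Its hypothesis holds conditionally on the first $j-1$ levels, by Proposition~\ref{P.rows}(i). Writing $E_{j-1}$ for this conditional expectation, we obtain
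$$|E_{j-1}[M_j]-M_{j-1}|\le KB^{p-1}m^{1-p},\qquad E|M_j-E_{j-1}[M_j]|^p\le Km^{1-p}.$$
Sum the first bound over $j$, and apply the von Bahr-Esseen inequality to the second. This gives
$$\|M_k-M_0\|_p\le K\delta^{1-p}km^{1-p}+K(km^{1-p})^{1/p}\le K\delta .$$
Replacing $f_\delta$ by $f$ costs at most $2\delta$. The bound on $d$ follows from \eqref{eq:dual}. For the last claim, take $m$ of order $(k\epsilon^{-p})^{1/(p-1)}$.
\end{proof}

Combining the theorem with Proposition~\ref{P.R} shows that the endogenous solution can be approximated in time polynomial in $1/\epsilon$, even at criticality.

\begin{corollary}\label{C.R}
Under the assumptions of Theorem~\ref{T.main} and Proposition~\ref{P.R}, every $f\in\mathcal F$ that is also $1$-Lipschitz in the usual sense satisfies, for $k,m\ge2$,
$$\big\|\hat\mu_k(f)-E[f(R)]\big\|_p\le K\big(k^{1/p}m^{-1+1/p}+k^{-s/2}\log k\big).$$
\end{corollary}

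We turn to real-valued branching vectors, where cancellations make it necessary to fix a scale. Let
$$\gamma_s=1\vee\rho_s^{1/s}\quad(0<s\le1),\qquad\gamma_s=1\vee\rho_s^{1/s}\vee|\lambda|\quad(1<s\le2).$$
The same competition between the mean and the fractional moments governs polymers with complex weights \cite{DES}. The proof below uses a Fourier metric of the kind introduced for fixed-point equations in \cite{BaG}. The point is that stratification gives the rate $m^{-1/2}$ in the metric of order $s$ using only the $s$th moment of the pool. We have not optimized the power of $k$.

\begin{theorem}\label{T.real}
Suppose that $E[(|Q|+\Lambda)^4]<\infty$. Fix $x_0\in\mathbb R$ and $s\in(0,2]$, and let $\gamma=\gamma_s$. There is a constant $K$ such that for all $k\ge1$, $m\ge2$ and compactly supported $f\in C^3(\mathbb R)$,
$$E\Big|\int f(\gamma^{-k}x)\,\hat\mu_k(dx)-E[f(\gamma^{-k}R^{(k)})]\Big|\le Kk^6m^{-1/2}\int_{\mathbb R}(|f|+|f'''|)\,dx .$$
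\end{theorem}

\begin{proof}
Normalize the last integral to be one. Then the Fourier transform of $f$ gives $f(x)=\int e^{\mathrm itx}g(t)\,dt$ with $|g(t)|\le(1+|t|)^{-3}$. In particular $|f|,|f'|\le1$, so we may assume that $k^3m^{-1/2}$ is below a small constant of our choice.

If $s\in\{1,2\}$, replace $s$ by $s-1/(2k)$ and keep $\gamma$ unchanged. Since $t^{-1}\log\rho_t$ is smooth on $(0,4)$, in all cases we then have
$$s\notin\{1,2\},\qquad\frac1s+\frac1{|1-s|}+\frac1{2-s}\le Kk,\qquad\rho_s^{n/s}\le K\gamma^n\quad(n\le k).$$
Also $|\lambda|\le\gamma$ if $s>1$. In that case \eqref{eq:Wmom} and \eqref{eq:Rmom} give $\|W^{(n)}\|_s\le Kk\gamma^n$ and $\|R^{(n)}\|_s\le Kk^2\gamma^n$ for $n\le k$.

Let $\varphi_\sigma$ be the characteristic function of $\sigma$, and
$$\Delta(\sigma,\sigma')=\int_0^\infty|\varphi_\sigma(t)-\varphi_{\sigma'}(t)|\,t^{-1-s}dt .$$
Comparing products factor by factor in \eqref{eq:tree} gives $\Delta(T^n\sigma,T^n\sigma')\le\rho_s^n\Delta(\sigma,\sigma')$. Translating $\sigma$ by a constant $z$ adds $zW^{(n)}$ to \eqref{eq:tree}.

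\emph{Step 1: the error at one level.} Let $\mu=\hat\mu_{j-1}$ and $\nu=T\mu$. If $s>1$, let $z_j$ be the mean of $\hat\mu_j$ minus that of $\nu$. If $s<1$, let $z_j=0$. Let $\Delta_j$ be the $\Delta$-distance between $\hat\mu_j$ and the translate of $\nu$ by $z_j$. We claim that
\begin{equation}\label{eq:local}
E_{j-1}[z_j^2]\le Km^{-1}(1+\mu(|x|))^2,\qquad E_{j-1}[\Delta_j]\le Kkm^{-1/2}(1+\mu(|x|^s)).
\end{equation}
For $h$ as in Proposition~\ref{P.rows}(ii) and any function $u$ with $|u|\le2h$,
\begin{equation}\label{eq:var}
E_{j-1}\big[|\hat\mu_j(u)-\nu(u)|^2\big]^{1/2}\le Km^{-1/2}(h(1)+\mu(h)).
\end{equation}
The choice $h(x)=|x|$ gives the first claim. If $s<1$, take $u(x)=e^{\mathrm itx}-1$ and $h(x)=1\wedge|tx|$. Integrating against $t^{-1-s}dt$ gives the second claim. If $s>1$, let $u_t(x)=e^{\mathrm itx}-1-\mathrm itx$ and use the identity
$$\varphi_{\hat\mu_j}(t)-e^{\mathrm itz_j}\varphi_\nu(t)=\big(\hat\mu_j(u_t)-\nu(u_t)\big)-u_t(z_j)+(e^{\mathrm itz_j}-1)(1-\varphi_\nu(t)).$$
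For the first term apply \eqref{eq:var} with $h(x)=|tx|\wedge|tx|^2$, whose integral against $t^{-1-s}dt$ is at most $Kk|x|^s$. The absolute values of the other two terms have integrals at most $Kk|z_j|^s$ and $Kk|z_j|\nu(|x|^{s-1})$. Since $\nu(|x|^{s-1})\le K(1+\mu(|x|))^{s-1}$, the second claim follows from the first and Jensen's inequality.

\emph{Step 2: moments of the pool.} We show that
\begin{equation}\label{eq:poolmom}
1+E[\hat\mu_n(|x|^s)]\le Kk^4\gamma^{ns},\qquad n\le k .
\end{equation}
For $s<1$ this follows from $E[\hat\mu_n(|x|^s)]\le E|Q|^s+\rho_sE[\hat\mu_{n-1}(|x|^s)]$. For $s>1$, write $|\sigma|_s=\sigma(|x|^s)^{1/s}$. We have $|x|^s=c_s\int_0^\infty(1-\cos tx)t^{-1-s}dt$ with $c_s$ bounded on $(1,2)$. Hence $|\sigma|_s\le|\sigma'|_s+K\Delta(\sigma,\sigma')^{1/s}$, and so
$$|T^{n-j}\hat\mu_j|_s\le|T^{n-j+1}\hat\mu_{j-1}|_s+|z_j|\,\|W^{(n-j)}\|_s+K(\rho_s^{n-j}\Delta_j)^{1/s}.$$
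Sum over $j\le n$, take $L^s$ norms and use \eqref{eq:local}. The numbers $y_n=\gamma^{-n}(1+E[\hat\mu_n(|x|^s)])^{1/s}$ then satisfy
$$y_n\le Kk^2+Kk\big(km^{-1/2}+(km^{-1/2})^{1/s}\big)\max_{j<n}y_j .$$
The coefficient of the maximum is at most $K(k^3m^{-1/2})^{1/2}$, which we may take below $1/2$. By induction $y_n\le Kk^2$, and \eqref{eq:poolmom} follows.

\emph{Step 3: summation.} Since $|g(t)|\le|t|^{-1-s}$, the integrals of $f(\gamma^{-k}\,\cdot)$ under two laws differ by at most $2\gamma^{-ks}$ times their $\Delta$-distance. Telescoping along $T^{k-j}\hat\mu_j$, $0\le j\le k$, bounds the error by
$$\sum_{j=1}^k\Big(\gamma^{-k}E|z_j|\,E|W^{(k-j)}|+2\gamma^{-ks}\rho_s^{k-j}E[\Delta_j]\Big).$$
The first term vanishes if $s<1$, and is at most $Kk^3m^{-1/2}$ if $s>1$, because $y_{j-1}\le Kk^2$. The second is at most $Kk^5m^{-1/2}$ by \eqref{eq:local} and \eqref{eq:poolmom}.
\end{proof}

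Replacing $f(x)$ by $f(k^cx)$ multiplies the bound by at most $k^{2c}$. Every scale of the form $k^{-c}\gamma^k$ is therefore resolved in polynomial time.

\section{Lower bounds and examples}\label{sec:ex}

In this section an \emph{algorithm} is any randomized procedure that learns about the branching vector only from independent draws, and that may decide adaptively when to stop. It may know $k$, $x_0$, the required accuracy and the test function. We first show that the number of draws in Theorem~\ref{T.main} cannot be improved. Some lower bound on $k$ is needed for this, since a binary recursion can be sampled exactly with fewer than $2^k$ draws.

\begin{theorem}\label{T.lower}
Let $p\in(1,2]$, $p'=p/(p-1)$, $0<\epsilon\le1/80$ and $(k/\epsilon)^{p'}\le2^{k/2}$. Let $f(x)=(20\epsilon)\wedge\log^+x$, which belongs to $\mathcal F$. Consider the nonnegative recursions with $x_0=1$, $Q=0$, $N=2$ and $\kappa\le8$. Suppose that an algorithm either estimates $E[f(R^{(k)})]$ with mean absolute error at most $\epsilon$ for all of them, or returns a variate $X$ with $d(X,R^{(k)})\le\epsilon$ for all of them. Then for one of these recursions its expected number of draws is at least $\frac45\big(k/(160\epsilon)\big)^{p'}$.
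\end{theorem}

\begin{proof}
Let $k'=\lceil k/2\rceil$, $\delta=(80\epsilon/k')^{p'}$ and $M=\delta^{-1/p}$. Under $P_0$ take $C_1=C_2=1/2$, so that $R^{(k)}=1$. Under $P_1$ take $C_1=C_2=(1+M\chi)/2$, where $\chi$ is Bernoulli$(\delta)$. In both cases $\Gamma\ge1$ and $\|\Lambda\|_p\le4$, so $\kappa\le8$. Under $P_1$, expanding the products $\Pi_v$ gives $R^{(k)}\ge1+Z$, where
$$Z=M\sum_{j=k-k'}^{k-1}2^{-j}\sum_{v\in A_j}\chi_v .$$
We have $E_1[Z]=k'M\delta=80\epsilon$ and $\var_1(Z)\le3M^2\delta2^{-k/2}$. The hypothesis gives $\delta\ge6400\cdot2^{-k/2}$, so $P_1(Z<40\epsilon)<0.01$ by Chebyshev's inequality. Since $\log(1+40\epsilon)\ge20\epsilon$, we get $E_1[f(R^{(k)})]\ge19\epsilon$, while $E_0[f(R^{(k)})]=0$.

Let $\Theta$ be the estimate truncated to $[0,20\epsilon]$ in the first case, and $\Theta=f(X)$ in the second. Note that $f$ is $1$-Lipschitz for $\varrho$. Either way $E_0[\Theta]\le\epsilon$ and $E_1[\Theta]\ge18\epsilon$. Run the algorithm under both laws with the same internal randomness. The runs agree unless one of the draws requested under $P_0$ has $\chi=1$. This has probability at most $\delta n$, where $n$ is the expected number of draws under $P_0$. Thus $17\epsilon\le20\epsilon\,\delta n$, and it remains to note that $\delta\le(160\epsilon/k)^{p'}$.
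\end{proof}

Our next example shows that the strata cannot be dispensed with. Take $N=2$ and $C_r=e^{-2V_r}$, where $V_1,V_2$ are independent normal variables with mean and variance both equal to $2\log2$. Then $\rho_s=2^{(1-2s)^2}$, so no $\rho_s$ is less than one. Theorem~\ref{T.main} applies with $p=2$, and for $Q=1$, $x_0=0$ so does Corollary~\ref{C.R}. The following proof is a simple form of the confinement argument behind the Brunet-Derrida effect \cite{BD,BG}.

\begin{proposition}\label{P.fail}
For these weights, with $Q=0$ and $x_0=1$, let $\tilde R^{(k)}_1,\dots,\tilde R^{(k)}_m$ be the pool of the iterative bootstrap, and let $f_k(x)=1\wedge k^4x\in\mathcal F$. There is $c>0$ such that, as $k\to\infty$ with $m\le\exp(ck^{1/3})$,
$$E[f_k(R^{(k)})]\to1\qquad\text{while}\qquad E\Big[\frac1m\sum_{i=1}^mf_k(\tilde R^{(k)}_i)\Big]\to0 .$$
\end{proposition}

\begin{proof}
The first limit follows from \eqref{eq:min}, because $R^{(k)}\ge\exp(-2\min_{v\in A_k}V_v)$.

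For the second, join each pool entry to the two entries it samples, and mark the two edges with its $V_1$ and $V_2$. For a descending path, let $H_n$ be the sum of its first $n$ marks. Then $\tilde R^{(k)}_1$ is the sum of $e^{-2H_k}$ over $2^k$ paths. A path visits each level at most once, so its marks are i.i.d. Hence, for the paths of length $n$ from a given entry and any $G\ge0$,
$$E\Big[\sum e^{-H_n}G(H_1,\dots,H_n)\Big]=E[G(S_1,\dots,S_n)],$$
where $\{S_n\}$ is a centered Gaussian random walk.

Let $y\ge1$. Outside an event of probability at most $mk^2e^{-y}$, no path of any length, from any entry, has total mark below $-y$. In that case a path of length $k$ with $H_k\le y$ satisfies $-y\le H_n\le2y$ for all $n$. The expected number of paths from our entry with both properties is at most
$$e^yP\Big(\max_{n\le k}|S_n|\le2y\Big)\le Ke^{y-c_0k/y^2}.$$
The last bound holds because each block of $\lceil y^2\rceil$ steps moves the walk by more than $4y$ with probability bounded below. The paths with $H_k>y$ contribute at most $e^{-y}$ in expectation. Taking $y=(c_0k/2)^{1/3}$, we find
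$$P(\tilde R^{(k)}_1>e^{-y/2})\le(mk^2+K)e^{-y}+e^{-y/2}.$$
This tends to zero if $m\le e^{y/2}$. Since $k^4e^{-y/2}\to0$ and the entries are identically distributed, the second limit follows.
\end{proof}

Finally, we determine when the scale in Theorem~\ref{T.real} is the right one. For a supercritical recursion $\rho_s^{1/s}\to\infty$ as $s\downarrow0$, so this function attains its minimum on $(0,2]$ at some $\theta$. Put $\gamma=\gamma_\theta$ and $\gamma_*=1\vee\rho_\theta^{1/\theta}\le\gamma$. By subadditivity if $\theta\le1$, and by \eqref{eq:Wmom} and \eqref{eq:Rmom} otherwise, $E|\gamma^{-k}R^{(k)}|^\theta$ grows at most polynomially in $k$.

\begin{theorem}\label{T.dich}
Suppose that the recursion is supercritical, $E[(|Q|+\Lambda)^4]<\infty$, $\var(D)>0$, $\gamma>1$, and $E[\sum_{r:C_r\ne0}|C_r|^{-\delta}]<\infty$ for some $\delta>0$. Let $P$ be the law of the branching vector.
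\begin{enumerate}
\item[(a)] If $\gamma=\gamma_*$ or $E[D]\ne0$, then $\liminf_{k\to\infty}P(|R^{(k)}|\ge k^{-c}\gamma^k)>0$ for some $c<\infty$.
\item[(b)] If $\gamma>\gamma_*$ and $E[D]=0$, fix $\beta\in(\gamma_*,\gamma)$. Then $\beta^{-k}R^{(k)}\to0$ in probability. Moreover, there are a smooth compactly supported $f$, a number $\epsilon_0>0$, and laws $P_k$ with $|dP_k/dP-1|\le(\beta/\gamma)^k$, such that the following holds for all large $k$. Any algorithm that estimates $E[f(\beta^{-k}R^{(k)})]$ with mean absolute error at most $\epsilon_0$ under both $P$ and $P_k$ makes at least $\frac12(\gamma/\beta)^{2k}$ draws on average under $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\gamma=\gamma_*$, so that $\gamma=\rho_\theta^{1/\theta}$. We claim that $\sum_{v\in A_n}\Pi_v^2\ge n^{-c}\gamma^{2n}$ with probability bounded below for large $n$. If the derivative of $s^{-1}\log\rho_s$ vanishes at $\theta$, this follows from \eqref{eq:min}, applied to $V_v=-\theta\log(\gamma^{-n}|\Pi_v|)$, $v\in A_n$, on the subtree where $\Pi_v\ne0$. Otherwise $\theta=2$, and $\rho_{2t}<\rho_2^t$ for some $t\in(1,2]$. Then \eqref{eq:Wmom}, for the weights $C_r^2/\rho_2$, shows that the mean one variables $\rho_2^{-n}\sum_{v\in A_n}\Pi_v^2$ are bounded in $L^t$. The claim follows from \eqref{eq:PZ}.

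Now condition on the branching vectors of the generations before $k-1$. The variable $R^{(k)}=R^{(k-1)}+\sum_{v\in A_{k-1}}\Pi_vD_v$ has conditional second moment at least $\var(D)\sum_{v\in A_{k-1}}\Pi_v^2$. Its conditional fourth moment is at most $K$ times the square of the second. Applying \eqref{eq:PZ} to $(R^{(k)})^2$ proves (a) in this case.

Suppose next that $\gamma>\gamma_*$. Then $\theta>1$ and $\gamma=|\lambda|$. By \eqref{eq:Wmom}, $\sum_{j<k}W^{(j)}$ has $L^\theta$ norm at most $K\gamma^k$. Its mean $(\lambda^k-1)/(\lambda-1)$ has absolute value at least $c\gamma^k$. By \eqref{eq:PZ} and \eqref{eq:Rmom},
\begin{equation}\label{eq:mean}
P\Big(\Big|\sum_{j<k}W^{(j)}\Big|\ge c\gamma^k\Big)\ge c,\qquad\Big\|R^{(k)}-E[D]\sum_{j<k}W^{(j)}\Big\|_\theta\le Kk\gamma_*^k .
\end{equation}
This proves (a) if $E[D]\ne0$, and the first assertion of (b) if $E[D]=0$.

For the rest of (b), let $\eta=(\beta/\gamma)^k$, $g=1(D>0)-P(D>0)$ and $dP_k=(1+\eta g)\,dP$. Under $P_k$ the mean of $D$ is $\eta E[D^+]>0$, while $\lambda$ and $\rho_\theta$ change by factors $1+O(\eta)$. Since $k\eta\to0$, \eqref{eq:mean} also holds under $P_k$ for large $k$, with constants independent of $k$. Hence $P_k(|R^{(k)}|\ge c_1\beta^k)\ge c_2$ for some $c_1,c_2>0$ and all large $k$.

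Take a smooth $f$ with values in $[0,1]$, supported in $(-c_1,c_1)$, with $f(0)=1$. For large $k$, the values of $E[f(\beta^{-k}R^{(k)})]$ under $P$ and $P_k$ differ by at least $c_2/2$. An estimator with error $\epsilon_0=c_2/16$ therefore tests $P$ against $P_k$ with both error probabilities at most $1/4$. By Pinsker's inequality, the relative entropy of the run under $P$ with respect to the run under $P_k$ is at least $1/2$. By Wald's identity it is at most $nE[-\log(1+\eta g)]\le n\eta^2$, where $n$ is the expected number of draws under $P$. So $n\ge\eta^{-2}/2$.
\end{proof}

The simplest instance of (b) has $x_0=0$, $N=2$, $C_1=C_2=1$ and $Q$ a fair random sign. Then $R^{(k)}$ is a sum of $2^k-1$ signs, $\gamma_*=\sqrt2$ and $\gamma=2$. Thus a scale-free guarantee like that of Theorem~\ref{T.main} is impossible for signed recursions, even with bounded branching vectors.

\begin{thebibliography}{99}\small

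\bibitem{ABR} L. Addario-Berry and B. Reed. Minima in branching random walks. \emph{Ann. Probab.}, 37:1044--1079, 2009.

\bibitem{AS10} E. A\"id\'ekon and Z. Shi. Weak convergence for the minimal position in a branching random walk: a simple proof. \emph{Period. Math. Hungar.}, 61:43--54, 2010.

\bibitem{AS14} E. A\"id\'ekon and Z. Shi. The Seneta-Heyde scaling for the branching random walk. \emph{Ann. Probab.}, 42:959--993, 2014.

\bibitem{AB} D. J. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 15:1047--1110, 2005.

\bibitem{AK} S. Asmussen and D. P. Kroese. Improved algorithms for rare event simulation with heavy tails. \emph{Adv. Appl. Probab.}, 38:545--558, 2006.

\bibitem{BaG} L. Baringhaus and R. Gr\"ubel. On a class of characterization problems for random convex combinations. \emph{Ann. Inst. Statist. Math.}, 49:555--567, 1997.

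\bibitem{BG} J. B\'erard and J.-B. Gou\'er\'e. Brunet-Derrida behavior of branching-selection particle systems on the line. \emph{Comm. Math. Phys.}, 298:323--342, 2010.

\bibitem{BHT} G. Biroli, A. K. Hartmann, and M. Tarzia. Critical behavior of the Anderson model on the Bethe lattice via a large-deviation approach. \emph{Phys. Rev. B}, 105:094202, 2022.

\bibitem{BD} \'E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, 56:2597--2604, 1997.

\bibitem{BK} D. Buraczewski and K. Kolesko. Linear stochastic equations in the critical case. \emph{J. Difference Equ. Appl.}, 20:188--209, 2014.

\bibitem{CO} N. Chen and M. Olvera-Cravioto. Efficient simulation for branching linear recursions. In \emph{Proceedings of the Winter Simulation Conference}, 2015. arXiv:1503.09150.

\bibitem{DES} B. Derrida, M. R. Evans, and E. R. Speer. Mean field theory of directed polymers with random complex weights. \emph{Comm. Math. Phys.}, 156:221--244, 1993.

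\bibitem{DS} B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. \emph{J. Stat. Phys.}, 51:817--840, 1988.

\bibitem{DN} L. Devroye and R. Neininger. Density approximation and exact simulation of random variables that are solutions of fixed-point equations. \emph{Adv. Appl. Probab.}, 34:441--468, 2002.

\bibitem{HS} Y. Hu and Z. Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. \emph{Ann. Probab.}, 37:742--789, 2009.

\bibitem{JO} P. R. Jelenkovi\'c and M. Olvera-Cravioto. Information ranking and power laws on trees. \emph{Adv. Appl. Probab.}, 42:1057--1093, 2010.

\bibitem{MP} M. M\'ezard and G. Parisi. The Bethe lattice spin glass revisited. \emph{Eur. Phys. J. B}, 20:217--233, 2001.

\bibitem{O} M. Olvera-Cravioto. Convergence of the population dynamics algorithm in the Wasserstein metric. \emph{Electron. J. Probab.}, 24:1--27, 2019.

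\bibitem{Ros} U. R\"osler. A limit theorem for ``Quicksort''. \emph{RAIRO Inform. Th\'eor. Appl.}, 25:85--100, 1991.

\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{VL} Y. Volkovich and N. Litvak. Asymptotic analysis for personalized web search. \emph{Adv. Appl. Probab.}, 42:577--604, 2010.

\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\end{thebibliography}
\end{document}
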